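# On the number of well-fitting solutions in one-component three-way analysis

Claude

*Autonomous unpublished manuscript*

SUMMARY

Henrion gave a sufficient condition for global solutions in one-component PARAFAC, together with examples of saddle points and proper local minima. We determine how far such examples can be pushed when the solutions are required to fit the data well. A real three-way array of any size has at most three stationary one-component solutions that explain more than half of its sum of squares, and at most two of these are local minima. If two local minima of this quality have been found, the better one is global. Both counts are attained above every level of fit below 4/7, the known threshold for uniqueness. The level one half cannot be lowered: for every smaller level, some array of order $(n,n,n)$ has at least $2^{n-2}$ strict local minima whose fit exceeds it. Finally, the bound of two local minima is shown to fail for 13-way arrays.

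## 1. INTRODUCTION

Algorithms for three-way models deliver stationary points, and it is common practice to run them from several starts and keep the best result. How much this achieves depends on the number of solutions that compete with the best one. We study this number for the one-component approximation of a real array $\mathbf X\neq0$ of order $(n_1,n_2,n_3)$:

$$\min\{\|\mathrm{vec}\,\mathbf X-\mathbf x\otimes\mathbf y\otimes\mathbf z\|^2\mid \mathbf x\in\mathbb R^{n_1},\ \mathbf y\in\mathbb R^{n_2},\ \mathbf z\in\mathbb R^{n_3}\}\tag{1}$$

As explained by Henrion [1], the non-zero stationary, local and global solutions of (1) correspond to those of

$$\max\{f(\mathbf x\otimes\mathbf y\otimes\mathbf z)\mid\|\mathbf x\|=\|\mathbf y\|=\|\mathbf z\|=1\},\qquad f(\mathbf p)=\frac{[(\mathrm{vec}\,\mathbf X)^{\mathrm T}\mathbf p]^2}{\|\mathrm{vec}\,\mathbf X\|^2}\tag{2}$$

The value $f$ is the *fit*, i.e. the explained share of the sum of squares. Solutions that give the same fitted array are counted once. A local solution is *proper* if it is not global.

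For a matrix, at most one stationary solution has a fit above 1/2, because the squared singular values add up to the total sum of squares. For three-way arrays this argument breaks down. Different stationary solutions need not be orthogonal, so many of them might explain nearly the same part of the data.

Reference [1] approaches the matter from two sides for arrays of order (2,2,2). It proves that a stationary solution is global if its squared core entry is at least nine times every other one, a condition which forces a fit of at least 9/13. It also exhibits a saddle point with fit 1/4 and proper local solutions with fits below 1/2. The range of uniqueness follows from work of Kuriki and Takemura [2], who found the critical radius of the manifold of unit rank-one $N$-way arrays to be $\arccos\sqrt{(2N-2)/(3N-2)}$. For $N=3$ this means that a stationary solution with fit above 4/7 is the unique global one. Without any restriction on the fit, stationary solutions were counted by Friedland and Ottaviani [3] for generic complex arrays and by Draisma and Horobeţ [4] on average for real Gaussian arrays. These counts grow with the size of the array. We know of no published bound independent of the size at any level below 4/7.

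Table I shows what happens there. The first row is the known uniqueness result, which our argument also yields. Our main result is the second row. The lower bound in the third row shows that it cannot be extended to any smaller level.

**Table I.** Largest possible number of solutions with fit greater than $\varphi$ among real arrays of order $(n,n,n)$, $n\ge2$. The upper bounds in the first two rows hold for every order $(n_1,n_2,n_3)$

| Level | Stationary solutions | Strict local solutions |
|---|---|---|
| $4/7\le\varphi<1$ | 1 | 1 |
| $1/2\le\varphi<4/7$ | 3 | 2 |
| $0\le\varphi<1/2$ | $\infty$ | between $2^{n-2}$ and $8^n$ |

Section 2 fixes the terminology and recalls a known criterion for (2,2,2) cores. Section 3 shows that two stationary solutions determine a (2,2,2) block of the array completely, and that little room is left for the other entries if both fits exceed 1/2. The counts and the examples follow in Section 4.

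## 2. STATIONARY SOLUTIONS AND THEIR CORES

We identify arrays with their vectorizations and write $\mathbf X(\mathbf x,\mathbf y,\mathbf z)=\langle\mathbf X,\mathbf x\otimes\mathbf y\otimes\mathbf z\rangle$. Leaving one argument open gives a vector, and leaving two open gives a matrix. Let $\mathcal M$ be the compact manifold of products $\mathbf p=\mathbf x\otimes\mathbf y\otimes\mathbf z$ of unit vectors. Each $\mathbf p\in\mathcal M$ has exactly four such factorizations, which differ by signs. A solution is always represented by the $\mathbf p\in\mathcal M$ whose *value* $\lambda=\langle\mathbf X,\mathbf p\rangle$ is positive. It is stationary if

$$\mathbf X(\cdot,\mathbf y,\mathbf z)=\lambda\mathbf x,\qquad\mathbf X(\mathbf x,\cdot,\mathbf z)=\lambda\mathbf y,\qquad\mathbf X(\mathbf x,\mathbf y,\cdot)=\lambda\mathbf z\tag{3}$$

It is a local, strict local or global solution if it is a maximizer of that kind of $\langle\mathbf X,\cdot\rangle$ on $\mathcal M$. At a stationary solution the negative Hessian is the quadratic form

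$$\lambda(\|\mathbf u\|^2+\|\mathbf v\|^2+\|\mathbf w\|^2)-2\mathbf X(\mathbf x,\mathbf v,\mathbf w)-2\mathbf X(\mathbf u,\mathbf y,\mathbf w)-2\mathbf X(\mathbf u,\mathbf v,\mathbf z)\tag{4}$$

in $\mathbf u\perp\mathbf x$, $\mathbf v\perp\mathbf y$ and $\mathbf w\perp\mathbf z$. We speak of a *strict saddle point* if (4) takes a negative value. A local solution is never a strict saddle point.

Orthogonal transformations of the three modes preserve all these notions. If the factors of a stationary solution with value $t$ are made the first co-ordinate vectors, then by (3) the leading (2,2,2) block has the form

$$\mathbf C=\left(\begin{array}{cc|cc}c_{111}&c_{112}&c_{211}&c_{212}\\c_{121}&c_{122}&c_{221}&c_{222}\end{array}\right)=\left(\begin{array}{cc|cc}t&0&0&b\\0&a&c&d\end{array}\right)\tag{5}$$

The restriction of (4) to the second co-ordinate directions has the matrix

$$\mathbf H=\begin{pmatrix}t&-c&-b\\-c&t&-a\\-b&-a&t\end{pmatrix}$$

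We put

$$\Delta=\det\mathbf H-td^2=t^3-t(a^2+b^2+c^2+d^2)-2abc\tag{6}$$

The following criterion is known from the study of binary trilinear forms of norm one by Grząślewicz and John [5] and by Cobos, Kühn and Peetre [6]. For $d=0$ the inequality $\Delta\ge0$ also appears in Reference [7]. We include a proof because formula (7) is needed later.

**Lemma 1**

If $|a|<t$ and $\Delta\ge0$, then $\mathbf C(\mathbf x,\mathbf y,\mathbf z)\le t$ for all unit vectors $\mathbf x,\mathbf y,\mathbf z\in\mathbb R^2$.

*Proof*

By homogeneity let $t=1$. With $\boldsymbol\xi=(y_2z_1,\,y_1z_2,\,y_2z_2)^{\mathrm T}$ one has $\mathbf C(\cdot,\mathbf y,\mathbf z)=(y_1z_1+a\xi_3,\ c\xi_1+b\xi_2+d\xi_3)^{\mathrm T}$. Since $(y_1z_1)^2+\|\boldsymbol\xi\|^2=1$ and $y_1z_1\xi_3=\xi_1\xi_2$, it follows that

$$1-\|\mathbf C(\cdot,\mathbf y,\mathbf z)\|^2=\boldsymbol\xi^{\mathrm T}(\mathbf K-\mathbf k\mathbf k^{\mathrm T})\boldsymbol\xi,\qquad\mathbf K=\begin{pmatrix}1&-a&0\\-a&1&0\\0&0&1-a^2\end{pmatrix},\quad\mathbf k=\begin{pmatrix}c\\b\\d\end{pmatrix}\tag{7}$$

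The matrix $\mathbf K$ is positive definite, and $\mathbf k^{\mathrm T}\mathbf K^{-1}\mathbf k=(b^2+c^2+2abc+d^2)/(1-a^2)\le1$. Hence $\mathbf K-\mathbf k\mathbf k^{\mathrm T}$ is positive semidefinite. ■

For the examples we record a perturbation argument. Finitely many strict local solutions $\mathbf p_1,\dots,\mathbf p_k$ have disjoint compact neighbourhoods $U_j$ such that the value at $\mathbf p_j$ exceeds all values on the boundary of $U_j$. This property persists under small changes of $\mathbf X$. Every nearby array therefore has a local solution in each $U_j$, with nearly the same fit. If all $\mathbf p_j$ are global and $\theta>0$ is small, then $\mathbf p_1$ is the only global solution of $\mathbf X+\theta\mathbf p_1$. For this array, and all arrays close enough to it, the local solutions in $U_2,\dots,U_k$ are proper.

## 3. THE CORE DETERMINED BY TWO STATIONARY SOLUTIONS

Throughout this section, $\mathbf p=\mathbf x\otimes\mathbf y\otimes\mathbf z$ and $\mathbf q=\mathbf x'\otimes\mathbf y'\otimes\mathbf z'$ are different stationary solutions with $f(\mathbf p)\ge f(\mathbf q)>1/2$. We scale $\mathbf X$ so that

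$$\langle\mathbf X,\mathbf q\rangle=1,\qquad\langle\mathbf X,\mathbf p\rangle=\lambda=1+\varepsilon\quad(\varepsilon\ge0),\qquad\|\mathbf X\|^2<2\tag{8}$$

### 3.1. The leading block

First we show that $\mathbf x$ and $\mathbf x'$ are linearly independent. Otherwise we may take $\mathbf x'=\mathbf x$. With $\mathbf A=\mathbf X(\mathbf x,\cdot,\cdot)$, the vectors $\mathbf y$ and $\mathbf y'$ are then eigenvectors of $\mathbf A\mathbf A^{\mathrm T}$ for the eigenvalues $\lambda^2$ and 1. They are independent, since $\mathbf y'=\pm\mathbf y$ would give $\mathbf z'=\mathbf A^{\mathrm T}\mathbf y'=\pm\lambda\mathbf z$ and hence $\mathbf q=\mathbf p$. Thus $\|\mathbf X\|^2\ge\|\mathbf A\|^2\ge2$, contrary to (8). The same argument applies to the other modes.

Put $\alpha=\mathbf x^{\mathrm T}\mathbf x'$, $\beta=\mathbf y^{\mathrm T}\mathbf y'$ and $\gamma=\mathbf z^{\mathrm T}\mathbf z'$. By changing the signs of two factors of $\mathbf q$, we can arrange that these numbers are either all positive or all non-positive. Choose co-ordinates in which $\mathbf x,\mathbf y,\mathbf z$ are the first co-ordinate vectors and

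$$\mathbf x'=\alpha\mathbf e_1+s_1\mathbf e_2,\qquad\mathbf y'=\beta\mathbf e_1+s_2\mathbf e_2,\qquad\mathbf z'=\gamma\mathbf e_1+s_3\mathbf e_2\qquad(s_i>0)$$

In each mode we call the span of $\mathbf e_1$ and $\mathbf e_2$ the *leading plane*. We abbreviate

$$\omega=\alpha\beta\gamma,\qquad\eta=\alpha^2+\beta^2+\gamma^2-1,\qquad\sigma=s_1s_2s_3,\qquad\Gamma=2\omega-\eta$$

For every real $t$ there is exactly one (2,2,2) array $\mathbf S_t$ that satisfies (3) at $\mathbf p$ with value $t$ and at $\mathbf q$ with value 1. Indeed, the conditions at $\mathbf p$ give the form (5). Those at $\mathbf q$ are equivalent to

$$\mathbf S_t(\mathbf x,\mathbf y',\mathbf z')=\alpha,\quad\mathbf S_t(\mathbf x',\mathbf y,\mathbf z')=\beta,\quad\mathbf S_t(\mathbf x',\mathbf y',\mathbf z)=\gamma,\quad\mathbf S_t(\mathbf x',\mathbf y',\mathbf z')=1$$

and so determine the remaining entries:

$$a_t=\frac{\alpha-t\beta\gamma}{s_2s_3},\qquad b_t=\frac{\beta-t\alpha\gamma}{s_1s_3},\qquad c_t=\frac{\gamma-t\alpha\beta}{s_1s_2},\qquad d_t=\frac{2t\omega-\eta}{\sigma}\tag{9}$$

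Note that $\mathbf S_t$ is an affine function of $t$. After padding it with zeros, we have

$$\mathbf X=\mathbf S_\lambda+\mathbf R$$

where $\mathbf R$ vanishes on the leading block.

Let $\mathbf H_t$ and $\Delta_t$ be the quantities of Section 2 for $\mathbf S_t$. With $\Pi=\alpha^2\beta^2+\alpha^2\gamma^2+\beta^2\gamma^2$, expansion gives

$$\begin{aligned}\sigma^2&=\Pi-\eta-\omega^2\\\sigma^2(a_t^2+b_t^2+c_t^2)&=2\Pi-\eta(\eta+1)-2t\omega(2-\eta)+t^2(\Pi-3\omega^2)\\\sigma^2a_tb_tc_t&=\omega-t\Pi+t^2\omega(\eta+1)-t^3\omega^2\end{aligned}$$

On substitution into (6), all terms containing $\Pi$ cancel, and we obtain

$$\sigma^2\Delta_t=(t^2-1)(2\omega-t\eta)\tag{10}$$

$$\sigma^2\det\mathbf H_t=(t^2-1)(2\omega-t\eta)+t(2t\omega-\eta)^2\tag{11}$$

Until the end of Section 4.1, the letters $a,b,c,d$ denote the entries (9) at $t=1$, and $\tau=abc$. By (10),

$$a^2+b^2+c^2+d^2+2\tau=1\tag{12}$$

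**Lemma 2**

The numbers $\alpha,\beta,\gamma,a,b,c,d$ lie in $(0,1)$, and $\Gamma=\sigma d>0$. Moreover,

$$\tau<\tfrac18,\qquad\|\mathbf X\|^2>\tfrac74,\qquad\|\mathbf R\|^2<2\tau,\qquad\tau\sigma^2\ge2\varepsilon^2\omega^{3/2}\tag{13}$$

*Proof*

In each leading plane take the reflection that exchanges the factors of $\mathbf p$ and $\mathbf q$. By the uniqueness of $\mathbf S_t$, the Kronecker product of these reflections maps $\mathbf S_1$ to $\mathbf S_1$ and $\mathbf S_{-1}$ to $-\mathbf S_{-1}$. The two arrays are therefore orthogonal. Since $\mathbf S_\lambda=(1+\varepsilon/2)\mathbf S_1-(\varepsilon/2)\mathbf S_{-1}$ and, by (12), $\|\mathbf S_1\|^2=2-2\tau$, we get

$$2>\|\mathbf X\|^2\ge2-2\tau+\tfrac14\varepsilon^2\|\mathbf S_{-1}\|^2+\|\mathbf R\|^2\tag{14}$$

Hence $\|\mathbf R\|^2<2\tau$ and $\tau>0$.

If $\alpha,\beta,\gamma$ were all non-positive, then so would be $a,b,c$, contradicting $\tau>0$. Thus $\alpha,\beta,\gamma\in(0,1)$. No two of $a,b,c$ are negative: for instance, $a,b<0$ would give $\alpha<\beta$ and $\beta<\alpha$. So all three are positive, and they are less than 1 by (12). Next, $\sigma d=\Gamma=s_2^2s_3^2(1-a^2)>0$, so $d\in(0,1)$. Now (12) and the inequality of arithmetic and geometric means give $3\tau^{2/3}+2\tau<1$, i.e. $\tau<1/8$. By (14), $\|\mathbf X\|^2>7/4$.

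Finally, $\Delta_{-1}=0$ yields

$$\|\mathbf S_{-1}\|^2=2+\frac{2(\alpha+\beta\gamma)(\beta+\alpha\gamma)(\gamma+\alpha\beta)}{\sigma^2}\ge\frac{16\,\omega^{3/2}}{\sigma^2}$$

because each bracket is at least $2\sqrt\omega$. Inserting this into (14) proves the last inequality in (13). ■

### 3.2. The entries outside the leading block

By Lemma 1 and (12), both $\mathbf p$ and $\mathbf q$ are global solutions for $\mathbf S_1$. We need to know how quickly the value of $\mathbf S_1$ falls away from them.

**Lemma 3**

Let $\hat{\mathbf y},\hat{\mathbf z}$ be unit vectors in the leading planes, and let $\delta$ be the distance from $\hat{\mathbf y}\otimes\hat{\mathbf z}$ to the span of $\mathbf y\otimes\mathbf z$ and $\mathbf y'\otimes\mathbf z'$. Then

$$4\tau\delta^2\le1-\|\mathbf S_1(\cdot,\hat{\mathbf y},\hat{\mathbf z})\|^2$$

The corresponding inequalities hold for the other two pairs of modes.

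*Proof*

By (7), the right-hand side is $\boldsymbol\xi^{\mathrm T}\mathbf Q\boldsymbol\xi$, where $\mathbf Q=\mathbf K-\mathbf k\mathbf k^{\mathrm T}$ is positive semidefinite. The vector $\boldsymbol\xi'\ne0$ belonging to $(\mathbf y',\mathbf z')$ lies in the kernel of $\mathbf Q$, since $\mathbf S_1(\cdot,\mathbf y',\mathbf z')=\mathbf x'$. Also, $\delta$ is the distance from $\boldsymbol\xi$ to the line spanned by $\boldsymbol\xi'$. It is therefore enough to show that the other two eigenvalues of $\mathbf Q$ are at least $4\tau$.

By (12), the trace of $\mathbf Q$ is $2+2\tau$, and its principal minors of order two are

$$d^2,\qquad(1-a^2)(1-c^2)-d^2,\qquad(1-a^2)(1-b^2)-d^2$$

Using (12) again, the two eigenvalues are the roots of

$$\chi(s)=s^2-(2+2\tau)s+1-a^2+a^2(b^2+c^2)+2\tau$$

Since $a^2(b^2+c^2)\ge2a\tau$,

$$\chi(4\tau)\ge8\tau^2-6\tau+1-a^2+2a\tau=(1-a-2\tau)(1+a-4\tau)$$

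The second factor is positive because $\tau<1/8$. For the first, (12) gives $1-a^2\ge2bc(1+a)$, whence $1-a\ge2bc\ge2\tau$. Thus $\chi(4\tau)\ge0$. As $4\tau$ is smaller than the mean $1+\tau$ of the roots, both roots are at least $4\tau$. The other two inequalities follow by permuting the modes. ■

Every $\mathbf r\in\mathcal M$ can be written as

$$\mathbf r=(g_1\hat{\mathbf x}+\mathbf u)\otimes(g_2\hat{\mathbf y}+\mathbf v)\otimes(g_3\hat{\mathbf z}+\mathbf w)\tag{15}$$

Here the three factors have unit length, $g_i\ge0$, the vectors $\hat{\mathbf x},\hat{\mathbf y},\hat{\mathbf z}$ are unit vectors in the leading planes, and $\mathbf u,\mathbf v,\mathbf w$ are orthogonal to these planes. Put $\hat{\mathbf r}=\hat{\mathbf x}\otimes\hat{\mathbf y}\otimes\hat{\mathbf z}$. The next lemma removes the size of the array from the problem. It says that $\mathbf R$ may be ignored, provided that the gap $\varepsilon$ between the two values is tripled.

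**Lemma 4**

Let $\mu=1+3\varepsilon$. If $\mathbf r\notin\{\mathbf p,\mathbf q\}$ and $\langle\mathbf S_\mu,\hat{\mathbf r}\rangle\le\mu$, then $\langle\mathbf X,\mathbf r\rangle<\lambda$.

*Proof*

Put $g=g_1g_2g_3$, $h=1-g$ and $\nu=1-\langle\mathbf S_1,\hat{\mathbf r}\rangle$. By Lemma 1, $0\le\nu\le2$. From $\lambda=\frac23+\frac13\mu$ and $\mathbf S_\lambda=\frac23\mathbf S_1+\frac13\mathbf S_\mu$ we obtain

$$\lambda-\langle\mathbf S_\lambda,\mathbf r\rangle=\lambda h+g\,(\lambda-\langle\mathbf S_\lambda,\hat{\mathbf r}\rangle)\ge h+\tfrac23g\nu=:G\tag{16}$$

We show that $\mathbf R$ cannot make up for this loss.

Expand (15) into eight mutually orthogonal terms. Let $P_1$ be the total squared length of the terms containing exactly one of $\mathbf u,\mathbf v,\mathbf w$, and $P_2$ that of the terms containing at least two. Then $g^2+P_1+P_2=1$. For $g>0$,

$$P_1=g^2\sum_i(g_i^{-2}-1)\ge-2g^2\ln g\ge g^2(2h+h^2)$$

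Consequently,

$$P_2\le1-(1-h)^2(1+h)^2\le2h^2\tag{17}$$

which is also true for $g=0$.

The term $g\hat{\mathbf r}$ is orthogonal to $\mathbf R$. By (3), $\mathbf R(\mathbf u,\mathbf y,\mathbf z)=\mathbf R(\mathbf u,\mathbf y',\mathbf z')=0$. In the term $g_2g_3\,\mathbf u\otimes\hat{\mathbf y}\otimes\hat{\mathbf z}$ we may therefore replace $\hat{\mathbf y}\otimes\hat{\mathbf z}$ by its component orthogonal to $\mathbf y\otimes\mathbf z$ and $\mathbf y'\otimes\mathbf z'$ without changing $\langle\mathbf R,\mathbf r\rangle$. The length $\delta_1$ of this component is the distance in Lemma 3. Treat the other two modes in the same way, with lengths $\delta_2$ and $\delta_3$. The terms remain orthogonal, so

$$\langle\mathbf R,\mathbf r\rangle\le\|\mathbf R\|\sqrt W,\qquad W=P_1\max_i\delta_i^2+P_2\tag{18}$$

Lemma 3 gives

$$2\tau\delta_i^2\le\psi:=\tfrac12[1-(1-\nu)^2],\qquad0\le\psi\le\min\{\nu,\tfrac12\}\tag{19}$$

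Using $2\tau<1/4$ and $P_1+P_2=2gh+h^2$, we find

$$2\tau W\le\psi P_1+\tfrac14P_2=2gh\psi+\left[\psi h^2+(\tfrac14-\psi)P_2\right]$$

The square bracket is at most $h^2/2$. For $\psi\ge1/4$ this follows from $\psi\le1/2$, and for $\psi<1/4$ it follows from (17). Hence

$$2\tau W\le2gh\nu+\tfrac12h^2=G^2-\left(\tfrac23g\nu-\tfrac12h\right)^2-\tfrac14h^2\le G^2$$

Together with (16) and (18), this yields

$$\lambda-\langle\mathbf X,\mathbf r\rangle\ge\left(1-\frac{\|\mathbf R\|}{\sqrt{2\tau}}\right)G$$

The first factor is positive by (13).

It remains to exclude $G=0$. In that case $h=\nu=0$, so $\mathbf r=\hat{\mathbf r}$, and $\delta_1=0$ by (19). A combination of $\mathbf y\otimes\mathbf z$ and $\mathbf y'\otimes\mathbf z'$ with two non-zero coefficients has rank two. Thus $\hat{\mathbf y}\otimes\hat{\mathbf z}$ equals $\pm\mathbf y\otimes\mathbf z$ or $\pm\mathbf y'\otimes\mathbf z'$. Now $\langle\mathbf S_1,\mathbf r\rangle=1$ and the equations (3) for $\mathbf S_1$ force $\mathbf r=\mathbf p$ or $\mathbf r=\mathbf q$, contrary to assumption. ■

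## 4. COUNTING GLOBAL, LOCAL AND STATIONARY SOLUTIONS

We first prove the upper bounds for fits above one half. The examples then show that the counts cannot be reduced, that the level cannot be lowered, and that the number of modes cannot be arbitrary.

### 4.1. At most three stationary solutions above one half

**Theorem 1**

Let $\mathbf p$ and $\mathbf q$ be different stationary solutions for a real three-way array of any order, with $f(\mathbf p)\ge f(\mathbf q)>1/2$. Then:

(i) $f(\mathbf q)<4/7$;

(ii) $\mathbf p$ is a strict local solution;

(iii) if $\mathbf q$ is not a strict saddle point, then $\mathbf p$ is a global solution, and there is no global solution outside $\{\mathbf p,\mathbf q\}$.

*Proof*

We use the notation of Section 3. Assertion (i) is the inequality $\|\mathbf X\|^2>7/4$ in (13).

For (ii), we begin with a lower bound on $\Gamma$. After permuting the modes, let $\alpha$ be the smallest of $\alpha,\beta,\gamma$, so that $\alpha^2\le\omega^{2/3}$. From (9) one checks that $s_1(a+bc)=\alpha d$. Hence

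$$d^2=(\alpha^{-2}-1)(a+bc)^2\ge4\tau(\omega^{-2/3}-1)$$

By (13) and the inequality $1-\omega^{2/3}\ge\frac23(1-\omega)$,

$$\Gamma^2=\sigma^2d^2\ge8\varepsilon^2\omega^{5/6}(1-\omega^{2/3})\ge\tfrac{16}3\varepsilon^2\omega(1-\omega)$$

Since $(2+4\omega)^2\ge32\omega$ and $512/3>144$, it follows that

$$(2+4\omega)\Gamma\ge12\,\omega(1-\omega)\varepsilon\tag{20}$$

Now let $t=1+\theta$ with $0\le\theta\le3\varepsilon$. Then $2\omega-t\eta=t\Gamma-2\theta\omega$ and $2t\omega-\eta=\Gamma+2\theta\omega$. From (11) and (20),

$$\begin{aligned}\frac{\sigma^2\det\mathbf H_t}{t}&=\theta(2+\theta)\Gamma-2\theta^2\omega\,\frac{2+\theta}{1+\theta}+(\Gamma+2\theta\omega)^2\\&\ge\Gamma^2+\theta\left[(2+4\omega)\Gamma-4\omega(1-\omega)\theta\right]\ \ge\ \Gamma^2>0\end{aligned}$$

The matrix $\mathbf H_1$ is positive definite, its leading minors being $1$, $1-c^2$ and $d^2$. As the determinant does not vanish on $[1,\mu]$, the matrix $\mathbf H_\mu$ is positive definite too. Thus $\mathbf p$ is a local solution, with value $\mu$, for the (2,2,2) array $\mathbf S_\mu$. If $\mathbf r\in\mathcal M$ is close to $\mathbf p$, then so is $\hat{\mathbf r}$, which is its normalized projection onto the leading block. Lemma 4 now gives $\langle\mathbf X,\mathbf r\rangle<\lambda$ for all $\mathbf r\ne\mathbf p$ near $\mathbf p$. This proves (ii).

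For (iii), exchange the roles of $\mathbf p$ and $\mathbf q$ in the derivation of (9). In co-ordinates adapted to $\mathbf q$, the leading block of $\mathbf X/\lambda$ is $\mathbf S_{1/\lambda}$. Since $\mathbf q$ is not a strict saddle point, $\det\mathbf H_{1/\lambda}\ge0$. Multiplying (11) at $t=1/\lambda$ by $\lambda^3$ turns this into

$$\varepsilon(2+\varepsilon)(\Gamma+2\varepsilon\omega)\le(\Gamma-\varepsilon\eta)^2\tag{21}$$

We claim that $3\varepsilon\eta\le\Gamma$. This is clear if $\eta\le0$. Otherwise $0<\eta<2\omega<2$, and the left-hand side of (21) is at least $\varepsilon\eta\Gamma+\varepsilon^2\eta^2$. Then (21) gives $3\varepsilon\eta\Gamma\le\Gamma^2$, as claimed.

The affine function $2\omega-t\eta$ is therefore non-negative at $t=1$ and at $t=\mu$. By (10), $\Delta_t\ge0$ on $[1,\mu]$. On this interval we also have $d_t\ge d>0$. The inequality $|a_t|<t$ holds at $t=1$ and persists up to $t=\mu$, because $a_t=\pm t$ would imply

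$$\Delta_t=-t\left[(b_t\pm c_t)^2+d_t^2\right]<0$$

Lemma 1 shows that $\langle\mathbf S_\mu,\hat{\mathbf r}\rangle\le\mu$ for every $\hat{\mathbf r}$. By Lemma 4, $\langle\mathbf X,\mathbf r\rangle<\lambda$ for all $\mathbf r\in\mathcal M\setminus\{\mathbf p,\mathbf q\}$. ■

**Corollary 1**

A real three-way array has at most three stationary solutions with fit above 1/2, and at most two of them are local solutions. If there are three, then in order of decreasing fit they are a global solution, a strict local solution and a strict saddle point. At most one stationary solution has a fit of 4/7 or more.

*Proof*

Let $\mathbf p_1,\mathbf p_2,\mathbf p_3$ be different stationary solutions with $f(\mathbf p_1)\ge f(\mathbf p_2)\ge f(\mathbf p_3)>1/2$. Suppose that $\mathbf p_3$ is not a strict saddle point. By (iii), $\mathbf p_2$ is then global and $\mathbf p_1$ is not, which is absurd. So $\mathbf p_3$ is a strict saddle point, while $\mathbf p_2$ is a strict local solution by (ii). Applying (iii) to $\mathbf p_1$ and $\mathbf p_2$ shows that $\mathbf p_1$ is global.

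Among four such solutions, ordered by fit, the third would be both a strict saddle point and, by (ii), a strict local solution. The last assertion is (i). ■

Part (iii) is a test for global optimality that can be read from the output of repeated runs. If two different local solutions each explain more than half of the sum of squares, no further start can improve on the better one.

### 4.2. Three stationary solutions up to the level 4/7

Consider the arrays

$$\mathbf X=\left(\begin{array}{cc|cc}1&0&0&a\\0&a&a&0\end{array}\right)$$

The choice $a=1$ is the saddle point example of Reference [1]. We take $1/2<a<1/\sqrt3$ instead. The point $\mathbf p_0=\mathbf e_1\otimes\mathbf e_1\otimes\mathbf e_1$ is stationary with fit $1/(1+3a^2)>1/2$. Its matrix $\mathbf H$ has eigenvalues $1-2a$, $1+a$ and $1+a$, so it is a non-degenerate strict saddle point. A global solution $\mathbf p$ therefore has a value greater than 1.

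The array is unchanged when the second co-ordinate changes sign in all three modes. This operation maps $\mathbf p$ to a global solution $\mathbf p'$. If $\mathbf p'=\mathbf p$, every factor of $\mathbf p$ would be a co-ordinate vector up to sign, and its value would be at most 1. Hence $\mathbf p'\ne\mathbf p$, and both are strict local solutions by Theorem 1.

As $a$ decreases to 1/2, the fit of $\mathbf p_0$ tends to 4/7. Both counts of Corollary 1 are thus attained above every level $\varphi\in[1/2,4/7)$. Padding with zeros gives the same example in any larger order.

Now add a small positive multiple of $\mathbf p$ to $\mathbf X$. By the perturbation argument of Section 2, there is a proper local solution near $\mathbf p'$, and the saddle point persists by the implicit function theorem. The leading-entry algorithm of Reference [1], which escapes some proper local solutions, cannot improve this one. Each of its steps raises the leading squared core entry to the largest sum of squares along a fibre of the current mode. At a stationary solution with fit above 1/2, no fibre has a sum of squares exceeding that squared entry.

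### 4.3. Exponentially many local solutions just below one half

An array whose only non-zero slice is the identity matrix of order two has a circle of global solutions, all with fit 1/2. This accounts for the entry $\infty$ in Table I, but none of these solutions is strict. We now break the circle into exponentially many isolated points, using the familiar device of a chain of multiplications. Let $F_0=0$, $F_1=1$, $F_{j+2}=F_{j+1}+F_j$ be the Fibonacci numbers.

**Theorem 2**

For every $m\ge1$ and $\varphi<1/2$, some real array of order $(2m,2m,2m)$ has exactly $F_{3m}$ global solutions, with fit greater than $\varphi$. Moreover, there is a non-empty open set of arrays of this order each of which has at least $F_{3m}-1$ proper local solutions with fit greater than $\varphi$.

*Proof*

Put $L=3m$. Take real variables $u_0,u_L$ and complex variables $u_1,\dots,u_{L-1}$, regarding each complex variable as two real co-ordinates. Collect the $u_j$ with $j\equiv0,1,2\pmod3$ in $\mathbf x,\mathbf y,\mathbf z$ respectively. Each of these vectors has $2m$ real co-ordinates. Define a real array by

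$$\mathbf X(\mathbf x,\mathbf y,\mathbf z)=\mathrm{Re}\left(u_0u_1\bar u_2+\kappa\sum_{j=1}^{L-2}u_ju_{j+1}\bar u_{j+2}\right)\tag{22}$$

where $\kappa>0$ and $(L-2)\kappa^2\le3/4$. With real variables $\rho_0,\dots,\rho_L$, grouped in the same way, define an array $\mathbf B$ of order $(m+1,m,m)$ by the form

$$\rho_0\rho_1\rho_2+\kappa\sum_{j=1}^{L-2}\rho_j\rho_{j+1}\rho_{j+2}$$

The maximal value $\lambda$ of $\mathbf B$ is at least 1, and $\|\mathbf B\|^2=1+(L-2)\kappa^2\le7/4$. By Corollary 1, its global solution is unique. Since $\mathbf B$ is non-negative, this solution has a factorization with all $\rho_j\ge0$, and only one.

All these $\rho_j$ are in fact positive. If $\rho_0\rho_1\rho_2=0$, the Cauchy–Schwarz inequality would give $\lambda\le\kappa\sqrt{L-2}<1$. For $j\ge1$, the equations (3) give $\lambda\rho_{j+2}\ge\kappa\rho_j\rho_{j+1}$, and positivity follows by induction.

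For unit vectors, (22) is at most the value of $\mathbf B$ at the moduli $|u_j|$, hence at most $\lambda$. Equality holds exactly when $|u_j|=\rho_j$ for all $j$ and every product $u_ju_{j+1}\bar u_{j+2}$ is positive. Writing $u_j=\rho_j\zeta_j$ with $|\zeta_j|=1$, these conditions become

$$\zeta_{j+2}=\zeta_j\zeta_{j+1}\quad(0\le j\le L-2),\qquad\zeta_0,\zeta_L\in\{1,-1\}$$

The recursion gives $\zeta_j=\zeta_0^{F_{j-1}}\zeta_1^{F_j}$ for $j\ge1$. For either choice of $\zeta_0$, the condition on $\zeta_L$ is therefore $\zeta_1^{2F_L}=1$. There are thus $4F_L$ maximizing triples $(\mathbf x,\mathbf y,\mathbf z)$ and exactly $F_L$ global solutions. Being finite in number, they are strict.

The first term of (22) contributes two entries of modulus 1 to $\mathbf X$. Each further term contributes at most four other entries, of modulus $\kappa$. The fit of the global solutions is consequently at least

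$$\frac1{2+4(L-2)\kappa^2}$$

which exceeds $\varphi$ for small $\kappa$. The second assertion follows from the perturbation argument of Section 2. ■

For $n=4,6,8,10$, the construction gives 8, 34, 144 and 610 solutions in order $(n,n,n)$. Since $F_{3m+3}=4F_{3m}+F_{3m-3}$, we have $F_{3m}\ge2^{2m-1}$. Padding with zeros for odd $n$ proves the lower bound $2^{n-2}$ in Table I. The theorem concerns the number of solutions only, and the barriers between them may be very low.

Growth faster than exponential is impossible. Friedland and Ottaviani [3] proved that a generic complex array of order $(n,n,n)$ has finitely many singular vector triples up to scaling. Their number is the coefficient of $(t_1t_2t_3)^{n-1}$ in

$$\prod_{i=1}^3\sum_{k=0}^{n-1}\hat t_i^{\,k}\,t_i^{\,n-1-k},\qquad\hat t_i=t_1+t_2+t_3-t_i$$

Setting all $t_i=1$ bounds this coefficient by $(2^n-1)^3$. A dense set of real arrays therefore has fewer than $8^n$ stationary solutions. By the perturbation argument, every real array of this order has fewer than $8^n$ strict local solutions. This completes Table I. We have not determined the exact rate of growth.

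### 4.4. Arrays with more than three modes

The bound of two local solutions does not hold for all numbers of modes. Consider the 13-way array of order $(2,\dots,2)$ whose entry is 1 when no index equals 2, $a$ when exactly two indices equal 2, $b$ when exactly four do, and zero otherwise. Then

$$\|\mathbf X\|^2=1+78a^2+715b^2$$

which is less than 1.99 at $(a,b)=(1/12,1/40)$. If all 13 factors equal $(1,t)^{\mathrm T}/\sqrt{1+t^2}$ and $a=1/12$, the value is

$$\frac{1+78at^2+715bt^4}{(1+t^2)^{13/2}}=1+715\left(b-\tfrac1{40}\right)t^4+O(t^6)$$

Choose $b$ slightly above 1/40 and then a small $t$ for which this value exceeds 1. Finally, decrease $a$ slightly, so that the value still exceeds 1 and $\|\mathbf X\|^2<2$.

The product of the first co-ordinate vectors is stationary with value 1 and fit above 1/2. Its negative Hessian has the positive eigenvalues $1-12a$ and $1+a$, so it is a strict local solution. It is not global, and the sign change used in Section 4.2 yields two different global solutions. This array therefore has at least three local solutions with fit above 1/2. We do not know the smallest number of modes for which this can happen.
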